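\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{\sc Network Cluster-Robust Inference\\ Without Low Conductance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leung (2023) showed that clusters of a large network are asymptotically independent when their conductance vanishes, and need not be otherwise. We determine what happens for an arbitrary partition of a sparse network into $L$ clusters. The possible limit covariance matrices of the cluster sums form an explicit cone. The conductance theorem is the case in which this cone is block diagonal, and we obtain it under weaker dependence conditions. A linear program assigns to the partition an effective number of clusters $L^*\in[1,L]$, with low conductance corresponding to $L^*=L$. Whenever $L^*>1$, a weighted $t$-test with $L^*-1$ degrees of freedom is valid at levels up to 8.3 percent. No valid test based on the cluster estimates can guarantee more power than $L^*$ independent clusters would provide, and none has nontrivial average local power when $L^*=1$. Low conductance is therefore necessary for the usual tests but not for cluster-robust inference. If dependence has a known finite radius, every sparse network, including an expander, has partitions with arbitrarily large $L^*$.
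\end{abstract}

\section{Introduction}

A common way to handle dependence in data from one large network is to split the network into a few clusters, estimate the parameter in each, and treat the estimates as independent. Leung (2023) supplied the theory for this practice. His Theorem 1 shows that clusters are asymptotically uncorrelated if their conductance tends to zero and dependence decays faster than the square of neighborhood size grows. His Theorem 2 exhibits a process under which some covariance persists if conductance does not vanish. He advises against cluster-robust methods when low-conductance clusters cannot be found, as in expanders and many sparse block models.

These results leave open what can be done with all other partitions. A nonzero covariance does not show that a test overrejects, and it does not rule out a different test based on the same estimates. This paper characterizes the dependence that an arbitrary partition permits and the inference that it supports.

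\bigskip
\noindent{\bf Contributions.} Call a group of clusters a \emph{face} if a positive fraction of units lie near every cluster in the group. Theorem \ref{tchar} shows that the possible limit covariance matrices are exactly the sums of positive semidefinite matrices supported on faces. Low conductance means that no face contains two clusters, so this includes Leung's sufficiency theorem. Our dependence conditions are also strictly weaker. On 8-regular networks of growing girth they cover the linear-in-means model for every peer effect $\beta\in(-1,1)$, whereas his fail once $\beta\ge 8/49$.

We then replace low conductance by a condition that is necessary and sufficient for inference itself. The faces determine a number $L^*\in[1,L]$. Theorem \ref{tsuff} shows that a $t$-test computed as if there were $L^*$ clusters is valid whenever $L^*>1$. It needs no estimate of the correlations and no bound on their strength, and it can apply even when every cluster has conductance one. Theorem \ref{tnec} gives the converses: the usual tests overreject if $L^*<L$, no test is informative if $L^*=1$, and $L^*$ bounds worst-case power in between.

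Finally, we ask which networks have partitions with large $L^*$. If the radius of dependence is known and finite, all sparse networks do. If it is unrestricted, only networks with large low-conductance clusters do. Without a sparse cut, even overlapping or weighted clusters are then of no use.

\bigskip
\noindent{\bf Related Literature.} The few-cluster methods of Ibragimov and M\"uller (2010), Bester et al.\ (2011), Canay et al.\ (2017), and Cao et al.\ (2021) are applied to asymptotically independent clusters. The recent network Gaussian approximation of Sasaki and Zheng (2026) also uses a partition with small boundaries. HAC methods (Kojevnikov et al., 2021) avoid clusters by estimating the variance consistently. Resampling methods (Leung, 2022; Lunde, 2027) ignore the network at the cost of a slower rate. To our knowledge, Leung's theorems remain the sharpest available results on which network partitions support inference with few clusters.

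The proof of Theorem \ref{tsuff} extends to correlated variables the inequality of Bakirov and Sz\'ekely (2005) for independent normals. M\"uller and Watson (2022) control the size of other $t$-statistics relative to a parametric benchmark covariance, and we share with both papers the reduction to eigenvalues of a quadratic form. The cone in Theorem \ref{tchar} was studied algebraically by Drton and Yu (2010) and generalizes the factor-width cones of Boman et al.\ (2005). Related effective sample sizes appear in the concentration bounds of Janson (2004) and Gavinsky et al.\ (2015). Carter et al.\ (2017) use the term ``effective number of clusters'' for a different quantity, which measures heterogeneity among independent clusters. Our impossibility results use the familiar confounding of a mean with a common shock; see Kojevnikov and Song (2023) for related results. The new step is to reproduce that shock by local dependence.

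Section \ref{ssetup} gives the setup, and Section \ref{ssum} defines $L^*$ and the test. Section \ref{smain} states the asymptotic theory. Section \ref{sgraphs} treats classes of networks, and Section \ref{sconc} concludes. Proofs are in the appendix.

\section{Setup}\label{ssetup}

The units $1,\dots,n$ are the nodes of a nonrandom undirected network. Write $\dist$ for path distance and $\N(U,s)$ for the set of units within distance $s$ of a set or unit $U$. The volume $\vol(U)$ is the sum of the degrees in $U$. Unit $i$ has data $W_i$ and a moment $X_i=g(W_i,\theta_0)\in\R^d$ with mean zero and finite variance. Put $S(U)=n^{-1/2}\sum_{i\in U}X_i$. Throughout, $\xi,\xi_0,\xi_1,\dots$ are independent standard normals.

\subsection{Clusters}

The clusters $\C_1,\dots,\C_L$ partition the units and have sizes $n_\ell$. Let $[L]=\{1,\dots,L\}$ and $S_n=(S(\C_\ell))_{\ell\in[L]}\in\R^{Ld}$. A \emph{cross link} joins two different clusters. The conductance of a cluster is its number of cross links divided by its volume. When all volumes are of exact order $n$, the maximal conductance vanishes if and only if there are $o(n)$ cross links.

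\subsection{Inference Procedures}

For testing, $\theta_0$ is a scalar, possibly one coordinate of a larger parameter. Let $\hat\theta_\ell$ be its estimate from cluster $\ell$, and let $Z_n=(\sqrt n(\hat\theta_\ell-\theta_0))_{\ell\in[L]}$, evaluated at the null value. We fix a level
\[
0<\alpha\le\alpha_0:=\prob(\xi^2>3)\approx0.083.
\]
Let $t_\nu$ be the two-sided level-$\alpha$ Student critical value with $\nu>0$ degrees of freedom, where $\nu$ need not be an integer. The normal critical value is $t_\infty$.

The \emph{usual $t$-test} (Ibragimov and M\"uller, 2010) is the one-sample $t$-test applied to the $L$ estimates. The \emph{randomization test} (Canay et al., 2017) rejects if at most a fraction $\alpha$ of the sign vectors $\pi\in\{-1,1\}^L$ satisfy $|\pi'Z_n|\ge|\one'Z_n|$. With independent centered normal estimates, it rejects with probability $\alpha_L=\lfloor\alpha2^{L-1}\rfloor/2^{L-1}$.

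\section{Summary of Results and Recommendations}\label{ssum}

\subsection{The Nerve of a Partition}

For $F\subseteq[L]$, define
\[
F_s(i)=\{\ell:\C_\ell\cap\N(i,s)\ne\emptyset\},\qquad
\tau_n(F,s)=\frac1n\,\bigl|\{i:F\subseteq F_s(i)\}\bigr|.
\]
Thus $\tau_n(F,s)$ is the fraction of units within distance $s$ of every cluster in $F$. Denote its limit by $\tau(F,s)$.

\begin{definition}
Let $K\in\{1,2,\dots,\infty\}$.
\begin{enumerate}
\item[(a)] The \emph{nerve} $\F_K$ is the family of sets $F$ with $\tau(F,s)>0$ for some finite $s\le K$. Its members are called \emph{faces}.
\item[(b)] $\V(\F_K)$ is the set of sums $\sum_{F\in\F_K}\Sigma^F$, where $\Sigma^F$ is a positive semidefinite $Ld\times Ld$ matrix whose $(\ell,m)$ block is zero unless $\ell,m\in F$.
\end{enumerate}
\end{definition}

The name is borrowed from the nerve of a cover in topology. Subsets of faces are faces. The cone $\V(\F_K)$ is closed, since each summand is dominated by the sum.

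\bigskip
\noindent{\bf Intuition.} A shock at one unit moves the clusters near that unit. Shocks at a vanishing fraction of units are negligible, so the shocks that matter each move a single face. Conductance detects whether some face contains two clusters. The scope for inference depends on how much of the sample one face can cover.

\subsection{The Effective Number of Clusters}

Suppose each cluster contains a positive fraction of the units, so that all singletons are faces. For a probability vector $p$ on $[L]$, write $p(F)=\sum_{\ell\in F}p_\ell$.

\begin{definition}
The \emph{effective number of clusters} $L^*$ at radius $K$ is given by
\begin{equation}\label{lp}
1/L^*=\min_p\max_{F\in\F_K}p(F).
\end{equation}
\end{definition}

This is the fractional packing number of the nerve. Equal weights show that $L^*\ge L/k$, where $k$ is the size of the largest face. It follows that $L^*=1$ exactly when $[L]$ is a face. Also, $L^*=L$ exactly when $k=1$.

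For $L^*>1$ and $p$ solving \eqref{lp}, let
\[
\bar\theta=\sum_\ell p_\ell\hat\theta_\ell,\qquad
\hat\sigma^2=\frac1{L^*-1}\sum_\ell p_\ell(\hat\theta_\ell-\bar\theta)^2.
\]
Our test rejects when
\begin{equation}\label{test}
|\bar\theta-\theta_0|>t_{L^*-1}\,\hat\sigma.
\end{equation}
For $L^*=L$ this is the usual $t$-test.

\begin{example}
Let the network consist of $n/2$ disjoint links, all of them cross links, with each pair of clusters joined by a positive fraction of them. Every cluster has conductance one. The faces are the sets of size at most two, so $L^*=L/2$ for every $K$. Sixteen such clusters give a valid test with seven degrees of freedom.
\end{example}

\subsection{Practical Recommendations}\label{srecs}

\noindent{\bf Faces.} If the model limits the reach of shocks to $K$ links, set $K_n=K$. Otherwise choose any $K_n\to\infty$. Choose any tolerance $\eta_n\ge0$ tending to zero. Let $\hat\F_n$ consist of the singletons and the sets $F$ with $\tau_n(F,K_n)>\eta_n$.

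\bigskip
\noindent{\bf Inference procedure.} Solve \eqref{lp} with $\hat\F_n$ in place of $\F_K$, breaking ties by a fixed rule. Report $\bar\theta\pm t_{L^*-1}\hat\sigma$ using the resulting $p$ and $L^*$, or the whole line if that $L^*$ is one. The choices of $K_n$ and $\eta_n$ affect power but not asymptotic validity.

The interval protects against the worst correlation that the partition permits, so it can be conservative. With equal weights, its standard error is $\sqrt{(L-1)/(L^*-1)}$ times the usual one.

\section{Asymptotic Theory}\label{smain}

The network, the partition, and the distribution of the data are indexed by $n$.

\begin{assump}[Limit Sequence]\label{aseq}
(a) $L$ is fixed, $n_\ell/n\to\rho_\ell\in[0,1]$, and $\tau_n(F,s)\to\tau(F,s)$ for all $F$ and $s$.
(b) $\lim_{\epsilon\to0}\limsup_n\max_{|U|\le\epsilon n}\vol(U)/n=0$.
\end{assump}

For fixed $L$, the limits in (a) always exist along a subsequence. Part (b) is our notion of sparsity. It says that degrees are uniformly integrable, which permits an unbounded second moment.

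\begin{assump}[Weak Network Dependence with Radius $K$]\label{adep}
\hfill
\begin{enumerate}
\item[(a)] $\lim_{\epsilon\to0}\limsup_n\max_{|U|\le\epsilon n}\E\|S(U)\|^2=0$.
\item[(b)] If $K=\infty$, then $\lim_{s\to\infty}\limsup_n\max_{\dist(U,V)>s}\|\E[S(U)S(V)']\|=0$. If $K<\infty$, there are independent random elements $\varepsilon_1,\dots,\varepsilon_n$ such that each $X_i$ is a function of $(\varepsilon_j)_{j\in\N(i,K)}$.
\end{enumerate}
\end{assump}

For $K=\infty$, this asks only that small sets be negligible and distant sets nearly uncorrelated. Appendix \ref{sveri} shows that it is strictly weaker than the conditions in Leung (2023). Finite $K$ covers neighborhood interference and network moving averages.

\begin{theorem}[Characterization]\label{tchar}
Let Assumption \ref{aseq} hold and $K\in\{1,2,\dots,\infty\}$.
\begin{enumerate}
\item[(a)] If Assumption \ref{adep} holds and $\var(S_n)\to\Sigma$, then $\Sigma\in\V(\F_K)$.
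\item[(b)] For each $\Sigma\in\V(\F_K)$, some Gaussian process satisfying Assumption \ref{adep}, with bounded variances and finite radius, has $S_n\sim N(0,\Sigma)$ for all large $n$.
\item[(c)] All matrices in $\V(\F_K)$ are block diagonal if and only if there are $o(n)$ cross links.
\end{enumerate}
\end{theorem}

Parts (a) and (c) yield Theorem 1 of Leung (2023); see Appendix \ref{sveri}. For tests we add the usual regularity conditions.

\begin{assump}[Regularity]\label{areg}
$\var(S_n)\to\Sigma$ and $S_n\stackrel{d}{\to}N(0,\Sigma)$. For each $\ell$, $Z_{n\ell}=a_\ell'S(\C_\ell)+o_p(1)$ for a constant vector $a_\ell$ with $a_\ell'\Sigma_{\ell\ell}a_\ell>0$.
\end{assump}

The expansion is the standard one for GMM. Under Leung's conditions, normality is his Proposition 2, which applies the central limit theorem of Kojevnikov et al.\ (2021). Call a sequence of tests \emph{valid} if its null rejection probability has limit superior at most $\alpha$ whenever Assumptions \ref{adep} and \ref{areg} hold.

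\begin{theorem}[Sufficiency]\label{tsuff}
Let Assumption \ref{aseq} hold with all $\rho_\ell>0$. If $L^*>1$, the test \eqref{test} is valid, and the associated interval has length $O_p(n^{-1/2})$. The feasible version in Section \ref{srecs} is valid for every value of $L^*$.
\end{theorem}

For the converse, consider the location model $W_i=\theta_0+h/\sqrt n+X_i$, with $d=1$ and $\hat\theta_\ell$ the cluster mean. The null is $h=0$. Given $\Omega\in\V(\F_K)$ with positive diagonal, take the process in Theorem \ref{tchar}(b) for $\Sigma=\Omega$ and multiply $X_i$ by $n_\ell/n$ for $i\in\C_\ell$. Then $Z_n\sim N(h\one,\Omega)$ for all large $n$, and Assumptions \ref{adep} and \ref{areg} hold at $h=0$. We call this \emph{model $\Omega$}.

\begin{theorem}[Necessity]\label{tnec}
Let Assumption \ref{aseq} hold with all $\rho_\ell>0$, and let $k$ be the size of the largest face.
\begin{enumerate}
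\item[(a)] If $L^*<L$, the usual $t$-test is not valid. The supremum over models of the limiting null rejection probability of the randomization test is at least $\min\{1,2^{k-1}\alpha_L\}$. This exceeds $\alpha$ unless $\alpha_L=0$, in which case the test never rejects.
\item[(b)] Let $L^*=1$, and take any valid sequence of tests that are functions of $Z_n$. In every model $\Omega$ and for every $\sigma>0$, its power averaged over $h\sim N(0,\sigma^2)$ has limit superior at most $\alpha$.
\item[(c)] There is a model $\Omega^*$ with unit diagonal in which, for any valid sequence of tests that are functions of $Z_n$, the average of the powers at $h$ and $-h$ has limit superior at most $\prob(|\xi+h\sqrt{L^*}|>t_\infty)$. If $[L]$ is a disjoint union of $L^*\ge2$ faces, $\Omega^*$ can be chosen so that \eqref{test} has null rejection probability exactly $\alpha$.
\end{enumerate}
\end{theorem}

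Theorem 2 of Leung (2023) finds a nonzero covariance under one process that serves for all partitions. Our processes depend on the partition, and the conclusions concern rejection probabilities. For example, with $L=8$ and $\alpha=0.05$, the randomization test has size at least $0.093$ whenever the number of cross links is of order $n$, however small the constant. Its size is one if $k\ge6$.

The bound in (c) is the power of the two-sided test based on $L^*$ independent estimates with known unit variance. In the other direction, every model with unit diagonal has $n\var(\bar\theta)\le1/L^*$, by Cauchy--Schwarz on each face, and $n\E\hat\sigma^2\le1/(L^*-1)$. So $L^*$ measures worst-case precision even when it is not an integer. We claim that the critical value itself is exact only in the case stated in (c).

\section{Effective Cluster Counts of Sparse Graphs}\label{sgraphs}

We now let the researcher choose the partition. With a finite radius, no sparse network is an obstacle.

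\begin{proposition}\label{pfinite}
Let $K<\infty$ and Assumption \ref{aseq}(b) hold. Consider partitions satisfying Assumption \ref{aseq}(a) with all $\rho_\ell>0$. If $\max_i|\N(i,K)|\le M$, every such partition has $L^*\ge L/M$. In general, for each $\eta>0$ there are $M<\infty$ and sets $U_n$ with $\limsup_n|U_n|/n\le\eta$ such that $L^*\ge(L-1)/M$ whenever $U_n\subseteq\C_L$.
\end{proposition}

\begin{example}
On a 3-regular expander with $K=1$, any 40 clusters of equal size have $L^*\ge10$. The test \eqref{test} gives valid intervals of length $O_p(n^{-1/2})$, although no partition of this network has vanishing conductance.
\end{example}

For $K=\infty$ the answer is different. Call a network sequence \emph{indivisible} if, for every $\epsilon>0$, there is $\delta>0$ such that for large $n$ at least $\delta n$ links leave each set $U$ with $\epsilon n\le|U|\le(1-\epsilon)n$. Bounded-degree expanders are indivisible.

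\begin{theorem}\label{tinf}
Let $K=\infty$ and Assumption \ref{aseq}(b) hold.
\begin{enumerate}
\item[(a)] Suppose a partition satisfies Assumption \ref{aseq}(a) with all $\rho_\ell>0$ and has effective number $L^*$. Then, along a subsequence, the network has a partition into at least $L^*$ clusters of order $n$ size with $o(n)$ cross links.
\item[(b)] Let the network be indivisible. Fix $J$, and let $w_i\in\R^J$ be nonrandom, uniformly bounded weights such that the eigenvalues of $n^{-1}\sum_iw_iw_i'$ are bounded away from zero. In the location model, consider tests that are functions of $Y_n=n^{-1/2}\sum_iw_i(W_i-\theta_0)$. Suppose they have asymptotic level $\alpha$ for all Gaussian errors satisfying Assumption \ref{adep}. Then under i.i.d.\ $N(0,1)$ errors and for every $\sigma>0$, their power averaged over $h\sim N(0,\sigma^2)$ has limit superior at most $\alpha$.
\end{enumerate}
\end{theorem}

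By (a), Leung's advice to seek low-conductance clusters loses nothing when the radius is unrestricted and the partition can be chosen freely. Part (b) extends necessity beyond partitions to any fixed number of bounded weighted averages, such as overlapping clusters or clusters with units discarded.

\section{Conclusion}\label{sconc}

The nerve of a partition determines every limit covariance that weak network dependence can produce. Its fractional packing number $L^*$ separates three cases. If $L^*=L$, the clusters are asymptotically independent. If $1<L^*<L$, the usual tests overreject but a $t$-test with $L^*-1$ degrees of freedom is valid. If $L^*=1$, the cluster estimates do not support informative tests at the parametric rate. Exact critical values for general nerves, and joint hypotheses, remain open.

\appendix
\section{Appendix}

\subsection{Proofs}

We use two facts repeatedly.
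\begin{enumerate}
\item[(F1)] For all $s$ and $\eta>0$, there is $\epsilon>0$ such that, for large $n$, $|U|\le\epsilon n$ implies $|\N(U,s)|\le\eta n$. This follows by induction from Assumption \ref{aseq}(b) and $|\N(U,1)|\le|U|+\vol(U)$.
\item[(F2)] The average degree and $\max_U\E\|S(U)\|^2$ are $O(1)$. To see this, split any set into a bounded number of small sets and apply Assumption \ref{aseq}(b) or \ref{adep}(a), respectively.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{tchar}]
\emph{Part (a), $K=\infty$.} Let $f_s=\lim_nn^{-1}\sum_i|F_s(i)|=\sum_\ell\tau(\{\ell\},s)$. This sequence is nondecreasing and at most $L$, so $f_{2s}-f_s\to0$. Put
\[
U_s=\{i:F_s(i)\ne F_{2s}(i)\ \text{ or }\ F_s(i)\notin\F_\infty\}.
\]
For $F\notin\F_\infty$, at most $n\tau_n(F,s)=o(n)$ units have $F_s(i)=F$. Hence
\begin{equation}\label{bad}
\limsup_n|U_s|/n\le f_{2s}-f_s.
\end{equation}
Divide the other units into \emph{cells} $B_F=\{i\notin U_s:F_s(i)=F\}$, $F\in\F_\infty$. If $i,j\notin U_s$ and $\dist(i,j)\le s$, then $F_s(i)\subseteq F_{2s}(j)=F_s(j)$, and equality follows by symmetry. Distinct cells are therefore more than $s$ apart.

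Write $S_n=\sum_FS^F+R_n$, where $S^F=(S(\C_\ell\cap B_F))_\ell$ and $R_n=(S(\C_\ell\cap U_s))_\ell$. Since $i\in\C_\ell$ implies $\ell\in F_s(i)$, the blocks of $S^F$ outside $F$ vanish. Thus $\sum_F\var(S^F)\in\V(\F_\infty)$.

Now let $n\to\infty$ and then $s\to\infty$. The covariances between different $S^F$ vanish by Assumption \ref{adep}(b). The terms involving $R_n$ vanish by \eqref{bad}, Assumption \ref{adep}(a), (F2), and Cauchy--Schwarz. So $\Sigma$ lies in the closed cone $\V(\F_\infty)$.

\emph{Part (a), $K<\infty$.} The set $B=\{j:F_K(j)\notin\F_K\}$ has $o(n)$ elements, and by (F1) so does $U=\N(B,K)$. By Assumption \ref{adep}(a) and (F2), the vector $\tilde S=(S(\C_\ell\setminus U))_\ell$ has variance tending to $\Sigma$. Let
\[
D_j=\E[\tilde S\mid\varepsilon_1,\dots,\varepsilon_j]-\E[\tilde S\mid\varepsilon_1,\dots,\varepsilon_{j-1}].
\]
Block $\ell$ of $\tilde S$ involves $\varepsilon_j$ only if $j\notin B$ and $\ell\in F_K(j)$. Otherwise block $\ell$ of $D_j$ is zero by independence. Hence $\var(\tilde S)=\sum_j\var(D_j)\in\V(\F_K)$, and closedness again gives the claim.

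\emph{Part (b).} Write $\Sigma=\sum_F\Sigma^F$. Fix a nonempty face $F$ and a finite $s\le K$ with $\tau(F,s)>0$. An \emph{$F$-tuple} consists of one unit from each $\C_\ell$, $\ell\in F$, all lying in $\N(j,s)$ for some unit $j$, which we call its center. Take a maximal family of disjoint $F$-tuples, with $m_n$ members and union $U$. Every $j$ with $F\subseteq F_s(j)$ is the center of some tuple, and that tuple meets $U$ by maximality. Thus $|\N(U,s)|\ge n\tau_n(F,s)$, and (F1) gives $\liminf_nm_n/n>0$.

For each tuple in the family, draw an independent $N(0,(n/m_n)\Sigma^F)$ vector and give block $\ell$ to the tuple's unit in $\C_\ell$. Do this independently for each face, and let $X_i$ be the total given to $i$. Then $S_n\sim N(0,\Sigma)$.

The covariance matrix of $(X_i)_i$ is a sum of at most $2^L$ matrices, each block diagonal after reordering and of bounded norm. Hence $\E\|S(V)\|^2\le C|V|/n$ for all $V$, which gives Assumption \ref{adep}(a). Letting $\varepsilon_j$ collect the draws for tuples centered at $j$ shows that the process has a finite radius at most $K$. This also gives Assumption \ref{adep}(b) when $K=\infty$.

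\emph{Part (c).} The cone is block diagonal exactly when no face has two elements. Let $B$ be the set of endpoints of cross links. If there are $o(n)$ cross links, then $|\N(B,s)|=o(n)$ for every $s$ by (F1). Any $i$ with $|F_s(i)|\ge2$ lies in $\N(B,s)$, so no face has two elements. Conversely, if no face has two elements, then $|B|\le n\sum_{|F|=2}\tau_n(F,1)=o(n)$. The number of cross links is then at most $\vol(B)=o(n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tsuff}]
By Assumption \ref{areg}, $Z_n\stackrel{d}{\to}Z$, a centered normal vector with positive variances. By Theorem \ref{tchar}(a), $\var(Z)$ is a finite sum of matrices $bb'$ with each $b$ supported on a face. Set
\[
r=L^*,\qquad e_\ell=\sqrt{p_\ell},\qquad Y_\ell=\sqrt{p_\ell}\,Z_\ell,\qquad c=\frac{t_{r-1}^2}{r-1+t_{r-1}^2}.
\]
Evaluated at $Z$, the rule \eqref{test} rearranges to $Q:=(e'Y)^2-c\|Y\|^2>0$. Since $p(F)\le1/r$ on faces, Proposition \ref{pgauss} below gives $\prob(Q>0)\le\alpha$.

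Because $t_{r-1}\ge t_\infty\ge\sqrt3$, we have $c>1/r$. Cauchy--Schwarz on each face then gives $\E Q\le(1/r-c)\E\|Y\|^2<0$. So $Q$ is a nonzero polynomial in independent normals, and $\prob(Q=0)=0$. The rejection probability therefore converges to $\prob(Q>0)$. The claim on length follows from $Z_n=O_p(1)$.

For the feasible version, $\tau_n(F,s)$ is nondecreasing in $s$, so $\hat\F_n\supseteq\F_K$ for large $n$. The argument above applies to the weights and effective number of any fixed family containing $\F_K$, unless that number is one, in which case the test does not reject. There are finitely many such families.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tnec}]
Write $Z$ for $Z_n$, whose law in each model is eventually constant.

\emph{Part (a).} Some pair $\{\ell,m\}$ is a face. For $u\in[0,1)$, let $\Omega_u$ be the identity with entries $(\ell,m)$ and $(m,\ell)$ changed to $u$. This matrix is in the cone. At $u=0$, the rejection event $\mathcal E$ of the usual $t$-test has probability $\alpha$. Differentiating the normal density and using exchangeability, the derivative of this probability at $u=0$ is
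\[
\E[Z_\ell Z_m\one_{\mathcal E}]=\frac{\E[((\one'Z)^2-\|Z\|^2)\one_{\mathcal E}]}{L(L-1)}.
\]
It is positive, since $t_{L-1}>1$ implies $(\one'Z)^2>\|Z\|^2$ on $\mathcal E$.

Next, take a face $F$ of size $k$. Let $Z_\ell=M\xi_0$ for $\ell\in F$ and $Z_\ell=\xi_\ell$ otherwise. With probability tending to one as $M\to\infty$, only sign vectors constant on $F$ can satisfy $|\pi'Z|\ge|\one'Z|$. These vectors form a group that preserves the law of $Z$. They produce $2^{L-k}$ almost surely distinct values of $|\pi'Z|$, each twice. The rank of $|\one'Z|$ among these values, counted from the top, is therefore uniform. The test rejects when this rank is at most $\lfloor\alpha2^{L-1}\rfloor$, which has probability $\min\{1,2^{k-1}\alpha_L\}$. Finally, $2\lfloor x\rfloor>x$ for $x\ge1$, so $2\alpha_L>\alpha$ when $\alpha_L>0$.

\emph{Part (b).} Since $[L]$ is a face, $\Omega+\sigma^2\one\one'$ is in the cone. Its null law is the mixture of $N(h\one,\Omega)$ over $h\sim N(0,\sigma^2)$. The average power is thus a null rejection probability.

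\emph{Part (c).} We have $L^*=\max\{\sum_\ell x_\ell:x\ge0,\ \sum_{\ell\in F}x_\ell\le1\text{ for all faces }F\}$. By duality, there are weights $\gamma_F\ge0$ on faces with $\sum_F\gamma_F=L^*$ and $\sum_{F\ni\ell}\gamma_F\ge1$ for all $\ell$. By moving weight from faces to their subsets, we can make these inequalities equalities. Then
\[
1=\sum_F\gamma_Fp(F)\le\sum_F\gamma_F/L^*=1,
\]
so $p(F)=1/L^*$ whenever $\gamma_F>0$.

Let $\Omega^*=\sum_F\gamma_F\one_F\one_F'$. It has unit diagonal, and $\Omega^*p=\one/L^*$. Hence $p'Z\sim N(h,1/L^*)$ is independent of $Z-(p'Z)\one$, whose law does not involve $h$. By the Neyman--Pearson lemma, the best test against the equal mixture of $h$ and $-h$ rejects for large $|p'Z|$. Its power is continuous in its level, which gives the bound.

If $L^*$ faces partition $[L]$, take $\gamma_F=1$ on those faces. Then $Z$ is constant on each, the $L^*$ values are i.i.d.\ normal, and each has weight $1/L^*$. So \eqref{test} is the exact Student test.
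\end{proof}

\begin{proof}[Proof of Proposition \ref{pfinite}]
In the first case, faces have at most $M$ elements, and equal weights give the bound. In general, let $H$ be the set of units of degree above $D$, and put $U_n=\N(H,2K)$. By (F1), (F2), and Markov's inequality, $\limsup_n|U_n|/n\le\eta$ if $D$ is large. If $\N(j,K)$ meets a cluster other than $\C_L$, it contains a unit outside $U_n$ and hence no unit of $H$. It then has at most $M=(D+1)^K$ elements. Equal weights on the first $L-1$ clusters give $p(F)\le M/(L-1)$ for every face.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tinf}]
Take any partition satisfying Assumption \ref{aseq}(a), and form the cells in the proof of Theorem \ref{tchar}. By \eqref{bad}, we can let $s=s_n\to\infty$ slowly enough that $|U_{s_n}|=o(n)$. Pass to a subsequence on which each $|B_F|/n$ converges, and call a cell \emph{large} if its limit is positive. Add the remaining $o(n)$ units to one large cell. No link joined two of the original cells, so the resulting partition has $o(n)$ cross links by Assumption \ref{aseq}(b). Each cluster with $\rho_\ell>0$ meets an original large cell $B_F$, and then $\ell\in F$.

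\emph{Part (a).} The faces that label the large cells cover $[L]$. Each has $p(F)\le1/L^*$, so there are at least $L^*$ of them.

\emph{Part (b).} Pass to a subsequence on which the average power tends to its limit superior. Given $\epsilon>0$, partition the units into a fixed number of classes within which the $w_i$ differ by at most $\epsilon$. Treat the classes as clusters, and pass to a further subsequence on which Assumption \ref{aseq}(a) holds and the construction above applies. By indivisibility there is only one large cell, so $F=\{\ell:\rho_\ell>0\}$ is a face.

Add to the i.i.d.\ errors an independent copy of the process in Theorem \ref{tchar}(b) for $\Sigma=\Sigma^F=\sigma^2\rho\rho'$. Add nothing off the subsequence. The new errors satisfy Assumption \ref{adep}. If tuple $a$ has units $i(a,\ell)$, the addition to $Y_n$ is
\[
\sigma m_n^{-1/2}\sum_{a=1}^{m_n}\xi_av_a,\qquad v_a=\sum_{\ell\in F}\rho_\ell w_{i(a,\ell)}.
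\]
With $\bar w=n^{-1}\sum_iw_i$, we have $\max_a\|v_a-\bar w\|\le\epsilon+o(1)$. Under i.i.d.\ errors and $h\sim N(0,\sigma^2)$, the addition to $Y_n$ is instead $h\bar w$.

The two laws of $Y_n$ are centered normals on $\R^J$. Their covariance matrices have eigenvalues bounded below and differ by $O(\sigma^2\epsilon)+o(1)$. Their total variation distance is therefore $O(\sigma^2\epsilon)+o(1)$, with a constant that does not depend on $\epsilon$. The first is a null law, so the limiting average power is at most $\alpha+O(\sigma^2\epsilon)$. Let $\epsilon\to0$.
\end{proof}

\subsection{A Gaussian Inequality}

\begin{proposition}\label{pgauss}
Let $e\in\R^L$ be a unit vector, $r>1$ a real number, and $Y\sim N(0,\Omega)$ with $\Omega=BB'$. Suppose each column $b$ of $B$ satisfies $\sum_{\ell:b_\ell\ne0}e_\ell^2\le1/r$. For $\alpha\le\alpha_0$ and $c=t_{r-1}^2/(r-1+t_{r-1}^2)$,
\[
\prob\bigl((e'Y)^2>c\|Y\|^2\bigr)\le\alpha.
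\]
\end{proposition}

Diagonal $\Omega$, $e=\one/\sqrt L$, and $r=L$ give the result of Bakirov and Sz\'ekely (2005), which our proof does not use. Put $y=rc$, which exceeds one because $t_{r-1}>1$. For real $s>y$, define
\[
\Pi(s)=\prob\bigl(\mathrm{Beta}(\tfrac12,\tfrac{s-1}2)>y/s\bigr).
\]
Then $\Pi(r)=\alpha$. We turn the support condition into a spectral inequality, use it to bound the probability by some $\Pi(s)$ with $s\le r$, and then show that $\Pi(s)\le\Pi(r)$. The first step uses the mean projection identity for determinantal sampling (Derezi\'nski et al., 2020, Lemma 5), whose short proof we include.

\begin{lemma}\label{ltrace}
For $t>0$, \ $e'\Omega(I+t\Omega)^{-1}e\le r^{-1}\tr[\Omega(I+t\Omega)^{-1}]$.
\end{lemma}

\begin{proof}
By scaling $B$, take $t=1$. For a set $S$ of columns, let $\Delta_S=\det(B_S'B_S)$, and let $P_S$ project onto their span. Put $\Delta=\det(I+B'B)=\sum_S\Delta_S$. Evaluate $\det(I+B'B-B'ee'B)$ once by the rank-one determinant formula and once as a sum of principal minors. This gives
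\[
\Delta\,\bigl(1-e'\Omega(I+\Omega)^{-1}e\bigr)=\sum_S\Delta_S\bigl(1-\|P_Se\|^2\bigr).
\]
Vectors in the span of $S$ vanish outside the union of $|S|$ supports, so $\|P_Se\|^2\le|S|/r$. Therefore $\Delta\,e'\Omega(I+\Omega)^{-1}e\le r^{-1}\sum_S|S|\Delta_S$. Differentiating $\det(I+vB'B)=\sum_Sv^{|S|}\Delta_S$ at $v=1$ shows that $\sum_S|S|\Delta_S=\Delta\tr[\Omega(I+\Omega)^{-1}]$.
\end{proof}

\begin{lemma}\label{lreduce}
$\prob((e'Y)^2>c\|Y\|^2)\le\sup_{y<s\le r}\Pi(s)$.
\end{lemma}

\begin{proof}
\emph{Step 1: an integral bound.} Let $\lambda_j$ be the positive eigenvalues of $\Omega$, and $w_j$ the squared inner products of $e$ with corresponding orthonormal eigenvectors. If $\sum_jw_j\le c$, the probability is zero. Otherwise, rescale $\Omega$ so that the function $m(t)=\sum_jw_jt\lambda_j/(1+t\lambda_j)$ satisfies $m(1)=c$. Define
\[
z_j=1+1/\lambda_j,\qquad\omega_j=w_j/(cz_j),\qquad z^*=1/c.
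\]
Then $\sum_j\omega_j=1$ and $\sum_j\omega_jz_j\le z^*$. Lemma \ref{ltrace} with $t=1-u$, extended to $t=0$ by continuity, reads
\begin{equation}\label{constraint}
\sum_j\frac1{z_j-u}\ge y\sum_j\frac{\omega_jz_j}{z_j-u}\qquad(u\le1).
\end{equation}

In standard normal coordinates, $(e'Y)^2/c-\|Y\|^2$ has matrix $M=aa'/c-\mathrm{diag}(\lambda_j)$, where $a_j=\sqrt{w_j\lambda_j}$. We have
\[
\det(I-tM)=(1-m(t)/c)\prod_j(1+t\lambda_j).
\]
So $1$ is an eigenvalue of $M$. The others, say $-\mu_i$, are negative because $M$ is negative definite on $a^\perp$. Dividing by $1-t$ and applying the weighted arithmetic--geometric mean inequality, for $t>0$,
\[
\prod_i(1+t\mu_i)=\prod_j(1+t\lambda_j)\cdot\sum_j\frac{\omega_j}{1+t\lambda_j}\ge\exp H(t),
\]
where $H(t)=\sum_j(1-\omega_j)\log(1+t\lambda_j)\ge0$.

Craig's (1991) formula states that $\prob(\xi^2>v)=\E\exp(-vT/2)$ for $v\ge0$, where $T=1/\sin^2\Theta$ and $\Theta$ is uniform on $(0,\pi/2)$. The probability in the lemma is therefore
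\[
\prob\Bigl(\xi_0^2>\sum_i\mu_i\xi_i^2\Bigr)=\E\prod_i(1+T\mu_i)^{-1/2}\le\E\exp(-H(T)/2)=:\bar P.
\]
The same formula gives, for $z>1$,
\begin{equation}\label{craig}
\Pi(yz)=\prob\Bigl(\xi^2>\frac{\chi^2_{yz-1}}{z-1}\Bigr)=\E\Bigl(1+\frac T{z-1}\Bigr)^{-(yz-1)/2}.
\end{equation}

\emph{Step 2: choice of $s$.} Let $\tilde\E$ denote expectation after reweighting the law of $T$ by $\exp(-H(T)/2)/\bar P$. For $z>1$, put
\[
\Psi(z)=\tilde\E\log\Bigl(1+\frac T{z-1}\Bigr)=\tilde\E\int_0^T\frac{dv}{z-1+v}.
\]
This is finite since $\E\log T<\infty$. It is smooth, has $\Psi'<0$, and diverges as $z\downarrow1$. Cauchy--Schwarz applied to the last expression gives $2(\Psi')^2\le\Psi\Psi''$. Hence $f=1/\Psi$ is concave, with $f'>0$ and $f(1+)=0$.

Since $y>1$, the ratio $f(z)/(yz-1)$ attains its maximum over $(1,z^*]$ at some $z_0$. Set $u=z_0-f(z_0)/f'(z_0)$. Concavity gives
\begin{equation}\label{tangent}
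0<f(z)\le f'(z_0)(z-u)\qquad(z>1),
\end{equation}
so $u\le1$. The first-order condition at $z_0$ is $f'(z_0)(yz_0-1)\ge yf(z_0)$, with equality if $z_0<z^*$. Equivalently, $yu\ge1$, with equality if $z_0<z^*$.

\emph{Step 3: comparison.} Apply in turn \eqref{tangent}, \eqref{constraint}, and Jensen's inequality with $\sum_j\omega_jz_j\le z^*$:
\begin{align*}
f'(z_0)\,\tilde\E H(T)&=f'(z_0)\sum_j(1-\omega_j)\Psi(z_j)\ge\sum_j\frac{1-\omega_j}{z_j-u}\\
&\ge\sum_j\omega_j\frac{yz_j-1}{z_j-u}=y+(yu-1)\sum_j\frac{\omega_j}{z_j-u}\\
&\ge y+\frac{yu-1}{z^*-u}=\frac{yz_0-1}{z_0-u}.
\end{align*}
The last equality holds because $yu=1$ or $z_0=z^*$. Since $f'(z_0)(z_0-u)=f(z_0)$, we obtain $\tilde\E H(T)\ge(yz_0-1)\Psi(z_0)$. By \eqref{craig} and Jensen's inequality,
\[
\Pi(yz_0)=\bar P\;\tilde\E\exp\Bigl\{\frac{H(T)}2-\frac{yz_0-1}2\log\Bigl(1+\frac T{z_0-1}\Bigr)\Bigr\}\ge\bar P.
\]
Finally, $y<yz_0\le yz^*=r$.
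\end{proof}

\begin{lemma}\label{lmono}
If $s>y$ and $\Pi(s)\le\alpha_0$, then $\Pi'(s)>0$.
\end{lemma}

\begin{proof}
\emph{Step 1: the derivative.} Put $a=(s-1)/2$ and $q=1-y/s$. Let $V\sim\mathrm{Beta}(a,1/2)$ have density $f_V$. Then $\Pi(s)=\prob(V<q)$ and
\[
\Pi'(s)=\tfrac12\cov(\log V,\one\{V<q\})+f_V(q)(1-q)/s.
\]
Integrating the identity $[v(1-v)f_V(v)]'=-(s/2)(v-\E V)f_V(v)$ over $(0,q)$ shows that the last term equals $-\frac12\cov(V/q,\one\{V<q\})$. With $R=-\log V$, $x=-\log q$, and $\zeta(v)=\exp(v)-1-v$, it follows that
\[
2\Pi'(s)=-\cov\bigl(\zeta(x-R),\one\{R>x\}\bigr).
\]
We have $\zeta(v)>v^2/2$ for $v>0$ and $\zeta(v)<v^2/2$ for $v<0$. It thus suffices to show
\begin{equation}\label{second}
\E[(R-x)^2\mid R<x]\ge\E[(R-x)^2\mid R>x].
\end{equation}

\emph{Step 2: a convex transformation.} We compare $R$ with $G=\xi^2/2$ in the convex transform order of van Zwet (1964). Let $\Gamma$ be the increasing map of $(0,\infty)$ onto itself for which $\Gamma(R)$ has the law of $G$. We claim that $\Gamma$ is convex.

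The density of $R$ is proportional to $\exp(-av)(1-\exp(-v))^{-1/2}$. For any $b>0$, its log ratio to the density of $G/b$ has second derivative
\[
\frac1{8\sinh^2(v/2)}-\frac1{2v^2}<0.
\]
So the first density exceeds the second on a single interval. The function $\prob(R\le v)-\prob(G\le bv)$ increases on that interval, strictly decreases elsewhere, and tends to zero at $0$ and $\infty$. Once positive, it therefore stays positive. It is positive exactly when $\Gamma(v)>bv$. As $b$ is arbitrary, $\Gamma(v)/v$ is nondecreasing, so $\Gamma'/\Gamma\ge1/v$.

By the change of variables formula,
\[
\log\Gamma'(v)=\text{const}-av-\tfrac12\log(1-\exp(-v))+\Gamma(v)+\tfrac12\log\Gamma(v).
\]
Thus $\Lambda=\Gamma''/\Gamma'$ satisfies
\[
\Lambda'=\frac1{8\sinh^2(v/2)}-\frac12\Bigl(\frac{\Gamma'}\Gamma\Bigr)^2+\Lambda\Gamma'\Bigl(1+\frac1{2\Gamma}\Bigr)<\Lambda\Gamma'\Bigl(1+\frac1{2\Gamma}\Bigr).
\]
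If $\Lambda$ were negative at some point, it would decrease from then on. Then $\Gamma'$ would decay exponentially and $\Gamma$ would be bounded, a contradiction. So $\Gamma$ is convex.

\emph{Step 3: a normal calculation.} By convexity, $|\Gamma(R)-\Gamma(x)|\le\Gamma'(x)|R-x|$ when $R<x$, and the reverse holds when $R>x$. It is thus enough to prove \eqref{second} with $(R,x)$ replaced by $(\xi^2,b^2)$, where now $b=\sqrt{2\Gamma(x)}$. Since $\prob(\xi^2>b^2)=\Pi(s)\le\alpha_0$, we have $b^2\ge3$.

Up to an additive constant, $(\xi^2-b^2)^2$ equals $(\xi^4-6\xi^2+3)+(6-2b^2)(\xi^2-1)$. Integrating these Hermite polynomials against the normal density $\varphi$ gives
\[
\cov\bigl((\xi^2-b^2)^2,\one\{|\xi|>b\}\bigr)=2\varphi(b)\bigl[b^3-3b+(6-2b^2)b\bigr]=2b\varphi(b)(3-b^2)\le0,
\]
which is the required inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pgauss}]
Suppose $\Pi(s_1)>\alpha$ for some $s_1\in(y,r)$. Since $\Pi(r)=\alpha$, there is a smallest $s_2>s_1$ with $\Pi(s_2)=\alpha$, and $\Pi'(s_2)\le0$. This contradicts Lemma \ref{lmono}. Hence $\Pi\le\alpha$ on $(y,r]$, and Lemma \ref{lreduce} completes the proof.
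\end{proof}

\subsection{Verifying Weak Network Dependence}\label{sveri}

\noindent{\bf Leung's conditions.} Let $M_n(s,k)=n^{-1}\sum_i|\N(i,s)|^k$. Under Assumptions 2 and 3 of Leung (2023), variances are bounded, different components are uncorrelated, and $\|\E[X_iX_j']\|\le C\kappa_n(s)$ at distance $s\ge1$. Here $\kappa_n=\psi_n^{1-2/p}$ in his notation, and the bound is Corollary A.2 of Kojevnikov et al.\ (2021). His Assumption 5 and Jensen's inequality give
\begin{equation}\label{leung}
\sum_{s=1}^ns\,M_n(s,2)\,\kappa_n(s)=O(1).
\end{equation}
For $|U|\le\epsilon n$, Cauchy--Schwarz yields
\[
\E\|S(U)\|^2\le C\epsilon+C\sqrt\epsilon\sum_s\kappa_n(s)M_n(s,2)^{1/2}=O(\sqrt\epsilon).
\]
For $\dist(U,V)>s_0$, we have $\|\E[S(U)S(V)']\|\le C\sum_{s>s_0}\kappa_n(s)M_n(s,1)=O(1/s_0)$. So Assumption \ref{adep} holds with $K=\infty$.

To recover his Theorem 1, note that his conductance assumption implies $o(n)$ cross links and that he assumes $\var(S_n)$ converges. If $M_n(1,2)$ is bounded along a subsequence, Assumption \ref{aseq} holds along a further subsequence, and Theorem \ref{tchar} shows that the limit is block diagonal. Otherwise $M_n(1,2)\to\infty$. The off-diagonal blocks are then at most $C\sum_s\kappa_n(s)M_n(s,2)^{1/2}=O(M_n(1,2)^{-1/2})$ by \eqref{leung}, so they vanish for every partition.

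\bigskip
\noindent{\bf Linear-in-means.} Let $X=\sum_{s\ge0}\beta^sP^s\varepsilon$, where $P$ is the row-normalized adjacency matrix, $|\beta|<1$, and the $\varepsilon_i$ are independent with mean zero and unit variance. Suppose degrees lie between $1$ and $D$. Conjugating $P$ by the square root of the degree matrix makes it a symmetric contraction, so $\|P^s\|\le\sqrt D$. Hence $\E S(U)^2\le D(1-|\beta|)^{-2}|U|/n$. Truncating the series at $s_0$ changes each $S(U)$ by $O(|\beta|^{s_0})$ in $L^2$ and makes sets more than $2s_0$ apart independent. So Assumption \ref{adep} holds with $K=\infty$.

On a $D$-regular network with $\beta>0$, the covariance at distance $s$ is at least $(\beta/D)^s$. Also $M_n(s,2)\ge(D-1)^{2s}$ for $s$ below half the girth. If the girth diverges, \eqref{leung} therefore fails for $\beta\ge D/(D-1)^2$, which is $8/49$ when $D=8$.

\section*{References}
\begingroup\small
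\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bakirov, N. K. and G. J. Sz\'ekely (2005). Student's $t$-test for Gaussian scale mixtures. \emph{Zapiski Nauchnykh Seminarov POMI} 328, 5--19.

Bester, C. A., T. G. Conley, and C. B. Hansen (2011). Inference with dependent data using cluster covariance estimators. \emph{Journal of Econometrics} 165, 137--151.

Boman, E. G., D. Chen, O. Parekh, and S. Toledo (2005). On factor width and symmetric $H$-matrices. \emph{Linear Algebra and its Applications} 405, 239--248.

Canay, I. A., J. P. Romano, and A. M. Shaikh (2017). Randomization tests under an approximate symmetry assumption. \emph{Econometrica} 85, 1013--1030.

Cao, J., C. Hansen, D. Kozbur, and L. Villacorta (2021). Inference for dependent data with learned clusters. Working paper.

Carter, A. V., K. T. Schnepel, and D. G. Steigerwald (2017). Asymptotic behavior of a $t$-test robust to cluster heterogeneity. \emph{Review of Economics and Statistics} 99, 698--709.

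Craig, J. W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. \emph{Proceedings of IEEE MILCOM}, 571--575.

Derezi\'nski, M., R. Khanna, and M. W. Mahoney (2020). Improved guarantees and a multiple-descent curve for column subset selection and the Nystr\"om method. arXiv:2002.09073.

Drton, M. and J. Yu (2010). On a parametrization of positive semidefinite matrices with zeros. arXiv:1001.3195.

Gavinsky, D., S. Lovett, M. Saks, and S. Srinivasan (2015). A tail bound for read-$k$ families of functions. \emph{Random Structures \& Algorithms} 47, 99--108.

Ibragimov, R. and U. K. M\"uller (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{Journal of Business \& Economic Statistics} 28, 453--468.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. \emph{Random Structures \& Algorithms} 24, 234--248.

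Kojevnikov, D., V. Marmer, and K. Song (2021). Limit theorems for network dependent random variables. \emph{Journal of Econometrics} 222, 882--908.

Kojevnikov, D. and K. Song (2023). Some impossibility results for inference with cluster dependence with large clusters. arXiv:2109.03971.

Leung, M. P. (2022). Dependence-robust inference using resampled statistics. arXiv:2002.02097.

Leung, M. P. (2023). Network cluster-robust inference. \emph{Econometrica} 91, 641--667. arXiv:2103.01470.

Lunde, R. (2027). Sharp rates for the asymptotic independence of subsamples under network dependence. arXiv:2612.49079.

M\"uller, U. K. and M. W. Watson (2022). Spatial correlation robust inference. \emph{Econometrica} 90, 2901--2935.

Sasaki, Y. and B. Zheng (2026). Inference for high-dimensional network data. arXiv:2608.26522.

van Zwet, W. R. (1964). \emph{Convex Transformations of Random Variables}. Mathematisch Centrum, Amsterdam.

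\endgroup
\end{document}
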